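\documentclass[10pt,final,leqno]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\spann}{\operatorname{span}}

\title{A Short Convergence Proof For Hermitian FEAST \\
With Inexact Spectral Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The FEAST algorithm computes the eigenpairs of a Hermitian definite pencil
that belong to a given interval. Tang and Polizzi proved that its subspaces
approach the wanted eigenvectors, up to a threshold set by the errors in the
linear solves, and they bounded the resulting eigenvalue errors and residuals.
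Their analysis assumes a nondegenerate start, small errors, iterates of full
rank, and certain spectral gaps. This paper gives a much shorter proof under
the same assumptions, with equal or smaller constants. For the subspaces, we
follow a single vector through the iteration, solving for its wanted components
backward and for its other components forward. For the eigenpairs, we write the
reduced problem in an explicit basis that is not normalized. Beyond elementary
linear algebra, the proof uses only Weyl's inequality and Sylvester's law of
inertia. We also show that the distance bounds hold at every iteration, whereas
the original ones for inexact solves were limited to an initial range.
\end{abstract}

\begin{keywords}
FEAST, inexact subspace iteration, Rayleigh-Ritz procedure, inertia
\end{keywords}

\begin{AMS}
15A18, 65F15
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SHORT CONVERGENCE PROOF FOR FEAST}{A SHORT CONVERGENCE PROOF FOR FEAST}


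\section{Introduction}

Large Hermitian eigenproblems are often posed for just one interval of the
spectrum. Polizzi's FEAST algorithm~\cite{polizzi} solves them by repeatedly
applying a rational filter to a block of $p$ vectors and extracting Ritz pairs.
Each application of the filter calls for linear solves, and is therefore inexact.
The main result of Tang and Polizzi~\cite{TP} is that this process converges.
It comes in three statements. Let $\gamma_1,\gamma_2,\ldots$ be the values of the
filter at the eigenvalues, in order of decreasing modulus. Theorem~4.1
of~\cite{TP} says that, with exact solves and a nondegenerate start, the $k$-th
subspace is within $O(|\gamma_{p+1}/\gamma_j|^k)$ of the $j$-th eigenvector,
$j\le p$. Theorem~4.4 says that small errors nearly preserve this rate, down to
a threshold, for the first $m\le p$ eigenvectors when there is a gap after
$|\gamma_m|$. Theorem~5.2 converts an accurate subspace into bounds on
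eigenvalue errors and residuals. We prove all three.

The exact case already has a short proof, the classical one
of~\cite[Theorem~5.2]{saad}, adapted to FEAST by G\"uttel, Polizzi, Tang, and
Viaud~\cite{GPTV}. The length of~\cite{TP} lies in the other two statements.
For Theorem~4.4, a normalized block factorization of the basis is carried
through the iteration, and a perturbed matrix is inverted by a Neumann series at
every step. For Theorem~5.2, an orthonormal basis is expanded with the help of
matrix square roots, and a quadratic perturbation theorem is quoted
from~\cite{lili,mathias}. Later analyses of inexact iteration prove different
statements. Hardt and Price~\cite{HP} give a short argument with principal
angles, but their rate is governed by $|\gamma_{m+1}/\gamma_m|$ and so misses
the acceleration that FEAST gains from $p>m$. The angle bound of Kodali,
Ramakrishnan, and Motamarri~\cite{KRM} is for $m=p$. Balcan, Du, Wang, and
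Yu~\cite{BDWY} do capture the acceleration, for semidefinite matrices and with
unspecified constants, through a longer analysis involving pseudoinverses.
Gavin and Polizzi~\cite{GP} follow the classical argument through one inexact
step, with a solver tolerance that shrinks with the current error.

Our proof, too, starts from the classical argument. That argument picks an
initial vector having no component along the first $p$ eigenvectors other than
the $j$-th, and watches it evolve. Errors seem to defeat it: they reintroduce
the more dominant eigenvectors, which then take over. The remedy is to prescribe
the first $m$ components at the \emph{last} iteration instead of the first.
These components are then solved for backward and the others forward, so that
the filter, suitably scaled, amplifies no error. This device is
Perron's~\cite{perron}, from the stability theory of difference equations.
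Our estimate for a single step is of the kind used in~\cite[Lemma~2.3]{HP}.
For the Ritz pairs, we observe that the basis need not be orthonormal, because
a congruence preserves the position of a zero eigenvalue. An explicit basis then
gives the reduced matrix in three lines. The quadratic bound follows from a
Schur complement, an idea due to Mathias~\cite{mathias} that we carry out in
full. No lemma of~\cite{TP} is used.


\section{Overview}
\label{sec:overview}

We keep most of the notation of~\cite{TP}. Let $A\ne0$ and $B=C^*C$ be Hermitian
of order $n$, with $C$ invertible, and put $M=B^{-1}A$. Choose
$X=[\vx_1,\ldots,\vx_n]$ and
$\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ with $X^*BX=I$ and
$AX=BX\Lambda$. A real function $\rho$ on the spectrum defines the filter
$$
\rho(M)=X\Gamma X^{-1},\qquad
\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_n),\qquad
\gamma_j=\rho(\lambda_j),
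$$
and the eigenpairs are numbered so that $|\gamma_1|\ge\cdots\ge|\gamma_n|$.
FEAST obtains $\rho$ from a Gauss-Legendre rule, but the three theorems use
nothing about that choice, and we do not revisit its study
in~\cite[Section~3]{TP}.

Fix $1\le m\le p<n$. On $X$, $\Lambda$, and $\Gamma$, the subscript $m$ selects
the part belonging to the first $m$ eigenpairs and the subscript $m'$ selects
the rest; likewise for $p$ and $p'$. Unmarked norms are $2$-norms, and
$\|\vv\|_B=\|C\vv\|$.

\medskip
\noindent{\it Algorithm FEAST with Errors.}
Given an $n\times p$ matrix $Q_{(0)}$, do for $k=1,2,\ldots$:
\begin{enumerate}
\item Form $Y_{(k)}=\rho(M)Q_{(k-1)}+\Delta_{(k-1)}$, where $\Delta_{(k-1)}$ is
the error made in applying the filter.
\item Find a basis $Q_{(k)}$ of $\cQ_{(k)}=\spann(Y_{(k)})$ such that
$Q_{(k)}^*BQ_{(k)}=I$ and $Q_{(k)}^*AQ_{(k)}$ is diagonal. The diagonal entries
and the columns of $Q_{(k)}$ are the Ritz pairs.
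\end{enumerate}
\medskip

\noindent As in~\cite{TP}, the second step is exact, and we work with the
following assumptions.
\begin{itemize}
\item[(A1)] $\gamma_p\ne0$ and $U_{(0)}=X_p^*BQ_{(0)}$ is invertible. We write
$E_{(0)}$ for the first $m$ columns of $X_{p'}^*BQ_{(0)}U_{(0)}^{-1}$, and
$\alpha=\|E_{(0)}\|$.
\item[(A2)] For some $0\le\delta<1$ and all $k\ge0$,
$$
\|C\|\,\|\Delta_{(k)}\|\,
\max\bigl\{\|U_{(0)}^{-1}\|,\sqrt{1+\alpha^2}\bigr\}\le\delta|\gamma_m|/2 .
$$
\item[(A3)] Every $Y_{(k)}$ has rank $p$.
\end{itemize}

All proofs take place in eigenvector coordinates. That is, we multiply
$Q_{(k)}$, $Y_{(k)}$, and $\Delta_{(k)}$ by $X^{-1}=X^*B$, after which
\begin{equation}
\label{eq:coord}
X=B=C=I,\qquad A=\Lambda,\qquad \rho(M)=\Gamma .
\end{equation}
Because $CX$ is unitary, $B$-norms turn into $2$-norms, and
$\|X^{-1}\|=\|BX\|=\|C\|$. Hence (A2) is preserved, and a residual $\vr$ in the
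new coordinates corresponds to a residual $BX\vr$ of norm at most
$\|C\|\|\vr\|$ in the old ones. When $\delta=0$, (A3) follows from (A1): the
leading $p\times p$ block of $Y_{(k)}$ is $\Gamma_p$ times that of $Q_{(k-1)}$,
so these blocks remain invertible by induction.

The proof has two independent parts.
\begin{itemize}
\item Section~\ref{sec:subspace} finds $m$ vectors in $\cQ_{(k)}$ near
$\vx_1,\ldots,\vx_m$. A single theorem covers Theorems~4.1 and~4.4 of~\cite{TP}.
\item Section~\ref{sec:ritz} bounds the errors of the Ritz pairs of any subspace
containing such vectors. This gives Theorem~5.2 of~\cite{TP}.
\end{itemize}


\section{Subspace Convergence in the Presence of Errors}
\label{sec:subspace}

Put $\beta=|\gamma_{p+1}/\gamma_m|$ and $\beta'=|\gamma_{m+1}/\gamma_m|$, so that
$\beta\le\beta'\le1$, and put $\tau=1-\beta'(1+\delta)$. The bounds of~\cite{TP}
are expressed through
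$$
e_k=\alpha\,\beta^k(1+\delta)^k,\qquad
f_k=\frac{\delta(1+\delta)}{2}\sum_{i=0}^{k-1}\bigl(\beta'(1+\delta)\bigr)^i .
$$
The first accounts for the starting block and the second for the errors.
If $\tau>0$, then $f_k\le f_\infty=\delta(1+\delta)/(2\tau)$. We call an
iteration $k\ge1$ \emph{admissible} if $e_\ell+f_\ell\le\alpha$ for
$1\le\ell<k$.

\begin{theorem}
\label{thm:subspace}
Assume {\rm (A1)--(A3)}.
\begin{enumerate}
\item If $k$ is admissible, there are matrices $E_{(k)}$ and $F_{(k)}$ with
$\|E_{(k)}\|\le e_k$ and $\|F_{(k)}\|\le f_k$ such that the columns
$\vs_1,\ldots,\vs_m$ of
$$
S_{(k)}=X_m+X_{p'}E_{(k)}+X_{m'}F_{(k)}
$$
lie in $\cQ_{(k)}$ and satisfy
\begin{equation}
\label{eq:main}
\|\vx_j-\vs_j\|_B\le
\alpha\left|\frac{\gamma_{p+1}}{\gamma_j}\right|^k
+\alpha\beta^k\bigl((1+\delta)^k-1\bigr)+f_k\le e_k+f_k .
\end{equation}
\item If $\delta=0$, every $k$ is admissible. If $\tau>0$ and
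$\beta(1+\delta)\le1/2$, then $k$ is admissible whenever $k=1$ or
$e_{k-1}\ge2\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use~(\ref{eq:coord}), and divide $\Gamma$ and the errors by $|\gamma_m|$. This
changes no subspace, and gives $\|\Gamma_m^{-1}\|=1$, $\|\Gamma_{m'}\|=\beta'$,
and $\|\Gamma_{p'}\|=\beta$.

Take any $\va_0\in\mathbb{C}^m$ and put
$\vc_0=U_{(0)}^{-1}\left[\begin{smallmatrix}\va_0\\0\end{smallmatrix}\right]$.
The vector $\vv_0=Q_{(0)}\vc_0$ consists of $\va_0$, then $p-m$ zeros, then
$E_{(0)}\va_0$. Follow it through the algorithm: given
$\vv_\ell=Q_{(\ell)}\vc_\ell$, let
$\vv_{\ell+1}=Y_{(\ell+1)}\vc_\ell\in\cQ_{(\ell+1)}$. Thus
$$
\vv_{\ell+1}=\Gamma\vv_\ell+\vg_\ell,\qquad \vg_\ell=\Delta_{(\ell)}\vc_\ell,
$$
and all these vectors depend linearly on $\va_0$. Split $\vv_\ell$ into its top
$m$ entries $\va_\ell$ and the rest $\vb_\ell$, and split $\vg_\ell$ likewise
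into $\vg_\ell^{\rm t}$ and $\vg_\ell^{\rm b}$. Solving the top part backward
and the bottom part forward gives
\begin{align}
\va_0&=\Gamma_m^{-k}\va_k-\sum_{\ell<k}\Gamma_m^{-\ell-1}\vg_\ell^{\rm t},
\label{eq:back}\\
\vb_k&=\begin{bmatrix}0\\ \Gamma_{p'}^kE_{(0)}\va_0\end{bmatrix}
+\sum_{\ell<k}\Gamma_{m'}^{k-1-\ell}\vg_\ell^{\rm b}.
\label{eq:forward}
\end{align}

We show by induction on the admissible $k$ that
\begin{equation}
\label{eq:small}
\|\vg_\ell\|\le\tfrac{\delta}{2}\|\va_\ell\|\qquad\hbox{for }0\le\ell<k .
\end{equation}
For $k=1$ this follows from (A2), as
$\|\vc_0\|\le\|U_{(0)}^{-1}\|\|\va_0\|$. Suppose it holds for $k$. Then
$\|\va_{\ell+1}\|\ge(1-\delta/2)\|\va_\ell\|\ge\|\va_\ell\|/(1+\delta)$
for $\ell<k$, so
\begin{equation}
\label{eq:growth}
\|\va_\ell\|\le(1+\delta)^{k-\ell}\|\va_k\|\qquad\hbox{for }0\le\ell\le k .
\end{equation}
By~(\ref{eq:small}) and~(\ref{eq:growth}), the two terms of~(\ref{eq:forward})
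have norms at most $e_k\|\va_k\|$ and $f_k\|\va_k\|$. If $k+1$ is admissible, it
follows that $\|\vb_k\|\le\alpha\|\va_k\|$. Hence
$\|\vc_k\|=\|\vv_k\|\le\sqrt{1+\alpha^2}\,\|\va_k\|$, and (A2)
extends~(\ref{eq:small}) to $\ell=k$. The induction is complete.

By~(\ref{eq:growth}), the linear map $\va_0\mapsto\va_k$ of $\mathbb{C}^m$ is
injective, so we may prescribe $\va_k$ instead of $\va_0$. Define $E_{(k)}\va_k$
to be $\Gamma_{p'}^kE_{(0)}\va_0$, and $F_{(k)}\va_k$ to be the sum
in~(\ref{eq:forward}). These matrices have the stated norm bounds, and
$S_{(k)}\va_k=\vv_k\in\cQ_{(k)}$. When $\va_k$ is the $j$-th coordinate vector,
$\vv_k=\vs_j$, and (\ref{eq:back}) gives
$$
\|\va_0\|\le|\gamma_j|^{-k}+\frac{\delta}{2}\sum_{\ell<k}(1+\delta)^{k-\ell}
\le|\gamma_j|^{-k}+(1+\delta)^k-1\le(1+\delta)^k .
$$
Since $\|\vx_j-\vs_j\|=\|\vb_k\|\le\alpha\beta^k\|\va_0\|+f_k$, the first item
is proved.

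For the second item, $\delta=0$ gives $e_\ell+f_\ell=\alpha\beta^\ell\le\alpha$,
and $k=1$ is always admissible. In the remaining case
$2\delta\le e_{k-1}\le2^{1-k}\alpha$. So for $1\le\ell<k$ we have
$e_\ell\le\alpha/2$ and $f_\ell\le\ell\delta\le k2^{-k}\alpha\le\alpha/2$.
\end{proof}

The two situations in the second item are those of Theorems~4.1 and~4.4
of~\cite{TP}. For $\delta=0$, inequality~(\ref{eq:main}) is the bound
$\alpha|\gamma_{p+1}/\gamma_j|^k$ of the former, and the proof reduces to the
classical one. For $\delta>0$ it gives both bounds of the latter, because
$f_k\le f_\infty$ and $(1+\delta)^k-1=\delta\sum_{\ell<k}(1+\delta)^\ell$. The
bounds pass to $\|(I-P_{(k)})\vx_j\|_B$, where $P_{(k)}$ is the $B$-orthogonal
projector onto $\cQ_{(k)}$.

Those theorems also record a factorization of $Q_{(k)}$ and recurrences for
$E_{(k)}$ and $F_{(k)}$. We needed neither, but both can now be read off. Choose
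$L_{(k)}$ with $L_{(k)}^*L_{(k)}=S_{(k)}^*BS_{(k)}$ and extend
$S_{(k)}L_{(k)}^{-1}$ to a $B$-orthonormal basis of $\cQ_{(k)}$. This gives
$$
Q_{(k)}=[\,S_{(k)}L_{(k)}^{-1}\quad V_{(k)}\,]\,U_{(k)},
\qquad U_{(k)}\hbox{ unitary}.
$$
With $L_{(0)}=I$ and $F_{(0)}=0$, let $\xi_{(\ell)}$ and $\zeta_{(\ell)}$ be the
top $m$ rows and the other rows of
$X^{-1}\Delta_{(\ell)}U_{(\ell)}^{-1}
\left[\begin{smallmatrix}L_{(\ell)}\\0\end{smallmatrix}\right]$.
Then $\vg_\ell^{\rm t}=\xi_{(\ell)}\va_\ell$ and
$\vg_\ell^{\rm b}=\zeta_{(\ell)}\va_\ell$. So $\Gamma_m+\xi_{(k-1)}$ is the
invertible map $\va_{k-1}\mapsto\va_k$, and comparing~(\ref{eq:forward}) at
$k-1$ and $k$ yields
$$
E_{(k)}(\Gamma_m+\xi_{(k-1)})=\Gamma_{p'}E_{(k-1)},\qquad
F_{(k)}(\Gamma_m+\xi_{(k-1)})=\Gamma_{m'}F_{(k-1)}+\zeta_{(k-1)} .
$$
These identities are unaffected by our scaling, and they are the recurrences
of~\cite{TP}.

Theorem~4.4 of~\cite{TP} is silent about the iterations $k\ge2$ with
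$e_{k-1}<2\delta$. The following supplement, which is not needed for the
original result, shows that the accuracy attained is never lost. It also drops
the condition $\beta(1+\delta)\le1/2$.

\begin{corollary}
\label{cor:all}
Assume {\rm (A1)--(A3)} and $\tau>0$. For all $k\ge1$ and $j\le m$,
$$
\|(I-P_{(k)})\vx_j\|_B\le
\alpha\left|\frac{\gamma_{p+1}}{\gamma_j}\right|^k
+\alpha\beta^k\bigl((1+\delta)^k-1\bigr)+f_\infty .
$$
\end{corollary}

\begin{proof}
Write $f=f_\infty$. We have $e_0+f_0=\alpha$ and
$e_{\ell+1}+f_{\ell+1}\le(1-\tau)(e_\ell+f_\ell)+\tau f$. So if $f\le\alpha$,
every $k$ is admissible and Theorem~\ref{thm:subspace} applies. If $f\ge1$, the
bound is trivial.

Let $\alpha<f<1$, and take the vectors of the preceding proof with
$\va_0\ne0$. By (A2), $\|\vg_\ell\|\le\frac{\delta}{2}\|\vv_\ell\|$ for all
$\ell$. The inequality $\|\vb_\ell\|<f\|\va_\ell\|$ holds at $\ell=0$. If it
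holds at $\ell$, then by the Cauchy-Schwarz inequality
\begin{align*}
f\|\va_{\ell+1}\|-\|\vb_{\ell+1}\|
&\ge(1-\beta')f\|\va_\ell\|-\sqrt{1+f^2}\,\|\vg_\ell\|\\
&\ge\bigl[(1-\beta')f-\tfrac{\delta}{2}(1+f^2)\bigr]\|\va_\ell\|
=\tfrac{\delta}{2}\bigl(\delta/\tau-f^2\bigr)\|\va_\ell\| .
\end{align*}
This is positive because $f^2<f<\delta/\tau$, so the inequality holds for all
$\ell$. In particular $\va_0\mapsto\va_k$ is injective. Choosing $\va_k$ to be
the $j$-th coordinate vector gives $\|\vx_j-\vv_k\|<f$.
\end{proof}


\section{Convergence of Ritz Values and Residuals}
\label{sec:ritz}

Fix an iteration $k\ge1$ and drop its index. Suppose that $\cQ$ has dimension
$p$ and contains the columns of $X_m+X_{m'}G$ for some matrix $G$. At an
admissible iteration, Theorem~\ref{thm:subspace} supplies such a $G$, with
$X_{m'}G=X_{p'}E+X_{m'}F$ and $\|G\|\le e_k+f_k$.

The vectors that are $B$-orthogonal to these columns form the range of
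$X_{m'}-X_mG^*$. Therefore $\cQ$ has a basis
\begin{equation}
\label{eq:basis}
XZ,\qquad Z=\begin{bmatrix}I&-G^*H\\ G&H\end{bmatrix},\qquad H^*H=I_{p-m}.
\end{equation}
The matrix $H$ is determined up to a unitary factor on the right, and the matrix
of that name in~\cite[Section~5]{TP} is one choice. We use the same gap as that
paper,
$$
\eta=\frac{1}{\|\Lambda\|}\min\bigl\{|\lambda_j-\mu| :
j\le m,\ \mu\in\operatorname{eig}(H^*\Lambda_{m'}H)\bigr\}.
$$
If $m=p$, all blocks involving $H$ are absent and $\eta=\infty$. If $\eta=0$,
a bound with $\eta$ in the denominator is read as $+\infty$.

Write $\mu_i(N)$ for the $i$-th smallest eigenvalue of a Hermitian matrix $N$.
We use two textbook facts~\cite[Sections~4.3 and~4.5]{HJ}. Weyl's inequality
states that $|\mu_i(N)-\mu_i(N')|\le\|N-N'\|$ for Hermitian $N$ and $N'$.
Sylvester's law of inertia states that, for invertible $K$, the congruent
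matrices $N$ and $K^*NK$ have the same numbers of negative, zero, and positive
eigenvalues. In particular, $\mu_i(N)=0$ implies $\mu_i(K^*NK)=0$.

\begin{theorem}
\label{thm:ritz}
Let $\cQ$ have the basis~{\rm(\ref{eq:basis})}, with $\epsilon=\|G\|\le1/2$.
Then $m$ of its $p$ Ritz pairs can be labeled $(\widehat\lambda_j,\vq_j)$,
$j=1,\ldots,m$, so that
\begin{align}
|\lambda_j-\widehat\lambda_j|
&\le2\|\Lambda\|\bigl(\epsilon^2+\min\{\epsilon,\,8\epsilon^2/\eta\}\bigr),
\label{eq:value}\\
\|A\vq_j-\widehat\lambda_jB\vq_j\|
&\le3\|C\|\,\|\Lambda\|\,(\epsilon+3\epsilon/\eta).
\label{eq:residual}
\end{align}
\end{theorem}

\begin{proof}
Use~(\ref{eq:coord}) and scale so that $\|\Lambda\|=1$. Let
$W=\operatorname{diag}(\Lambda_m,H^*\Lambda_{m'}H)$. Choose distinct indices
$i(1),\ldots,i(m)$ with $\mu_{i(j)}(W)=\lambda_j$, sort the Ritz pairs by
increasing value, and give the label $j$ to the one in position $i(j)$. Fix $j$,
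and write $(\theta,\vq)$ for this pair and $\vr=(\Lambda-\theta I)\vq$ for its
residual. Then $|\theta|\le1$. Also $\vr$ is the component of $\Lambda\vq$
orthogonal to $\cQ$, so $\|\vr\|\le1$. Since
$\mu_{i(j)}(Q^*(\Lambda-\theta I)Q)=0$, the two facts above give
\begin{equation}
\label{eq:principle}
|\lambda_j-\theta|\le\|N-(W-\theta I)\|
\quad\hbox{for every $N$ congruent to }Q^*(\Lambda-\theta I)Q .
\end{equation}
One such matrix is $N=Z^*(\Lambda-\theta I)Z$. Its blocks are
\begin{align*}
N_{11}&=(\Lambda_m-\theta I)+G^*(\Lambda_{m'}-\theta I)G,\\
N_{22}&=(H^*\Lambda_{m'}H-\theta I)+H^*G(\Lambda_m-\theta I)G^*H,\\
N_{21}&=H^*(\Lambda_{m'}G-G\Lambda_m).
\end{align*}
The diagonal blocks are within $2\epsilon^2$ of those of $W-\theta I$, and
$\|N_{21}\|\le2\epsilon$. Hence
\begin{equation}
\label{eq:first}
|\lambda_j-\theta|\le2\epsilon^2+2\epsilon .
\end{equation}
If $\eta\le8\epsilon$, this is~(\ref{eq:value}), and~(\ref{eq:residual}) follows
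from $\|\vr\|\le1\le8\epsilon/\eta$.

Now let $\eta>8\epsilon$. By~(\ref{eq:first}), every eigenvalue of $N_{22}$ has
modulus at least
$\eta-(2\epsilon^2+2\epsilon)-2\epsilon^2\ge\eta-4\epsilon\ge\eta/2$. So
$T=N_{22}^{-1}N_{21}$ satisfies $\|T\|\le4\epsilon/\eta$. Block elimination
shows that $N$ is congruent to $\operatorname{diag}(N_{11}-N_{21}^*T,\,N_{22})$.
Applying~(\ref{eq:principle}) to this matrix gives
$|\lambda_j-\theta|\le2\epsilon^2+8\epsilon^2/\eta$, which
implies~(\ref{eq:value}).

For the residual, write $\vq=Z\vu$, and split $\vu$ and $\vr$ after their
$m$-th entries. Since $Z^*Z=I+\operatorname{diag}(G^*G,H^*GG^*H)$, we have
$\|\vu\|\le\|\vq\|=1$. The orthogonality of $\vr$ to $\cQ$ reads
$Z^*\vr=N\vu=0$. The top row of $Z^*\vr=0$ gives $\vr_1=-G^*\vr_2$, and the
bottom row of $N\vu=0$ gives $\vu_2=-T\vu_1$. Thus
$\vr_2=(\Lambda_{m'}-\theta I)(G-HT)\vu_1$, and
$$
\|\vr\|\le\sqrt{1+\epsilon^2}\,\|\vr_2\|
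\le\sqrt5\,(\epsilon+4\epsilon/\eta)\le3\epsilon+9\epsilon/\eta .
$$
Undoing the scaling and the change of coordinates proves~(\ref{eq:residual}).
\end{proof}

With the same $\epsilon$ and $\eta$, Theorem~5.2 of~\cite{TP} has the right-hand
sides
$$
4\|\Lambda\|\bigl(\epsilon^2+\min\{\epsilon,\,4\epsilon^2/\eta\}\bigr)
\qquad\hbox{and}\qquad
12\|C\|\,\|\Lambda\|\,\epsilon\,(1+1/\eta).
$$
They are at least as large as those of~(\ref{eq:value})
and~(\ref{eq:residual}), so that theorem follows. The residual argument
in~\cite{TP} uses $\eta$ as a gap from $\widehat\lambda_j$, although it is
defined as a gap from $\lambda_j$. The case distinction at $\eta=8\epsilon$
accounts for the difference.


\section{Conclusions}

The convergence theory of Tang and Polizzi rests on two short computations. One
solves the recurrence $\vv_{\ell+1}=\Gamma\vv_\ell+\vg_\ell$ from both ends, and
the other evaluates $Z^*(\Lambda-\theta I)Z$. Together they replace the three
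auxiliary lemmas of~\cite{TP}, including the Neumann series and the estimates
for matrix square roots, as well as the quoted quadratic perturbation theorem.

The error model remains that of~\cite{TP}. The Rayleigh-Ritz step is taken to
be exact, and for $\delta>0$ the full rank of the iterates is assumed rather
than proved. A complete floating-point analysis of FEAST would have to address
both points.


\end{document}
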